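# Spurious Solutions in Relevance Vector Beamforming with a Uniform Array

Claude

*Autonomous unpublished manuscript*

## Abstract

The relevance vector machine (RVM) protects an adaptive beamformer from correlated sources by fitting a covariance model in which they are uncorrelated. The fit is nonconvex, and correlation is what makes it go wrong. We ask what covariance the RVM returns when this happens, and answer the question for a uniform linear array at high SNR. Every spurious solution obeys a first-order differential equation whose singular points are the true directions. Outside resonant cases, it consists of point masses at the sources plus a generalized Jacobi spectrum between them. This structure determines how much correlation the array tolerates. Two sources never create a spurious solution once there are four sensors. For three or more fixed directions, the smallest condition number of the source covariance that creates one is exponential in the number of sensors, with upper and lower bounds of matching order in the exponent.

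## 1. Introduction

Suppose that $k$ narrowband plane waves reach a line of $m>k$ equally spaced sensors. With phases referred to the center of the array, each snapshot has the form

$$\mathbf y=\sum_{i=1}^k x_i\,\phi(t_i)+\boldsymbol\epsilon,\qquad \phi(x)\triangleq\big(e^{\mathrm i(2j-m-1)x}\big)_{j=1}^m. \tag{1}$$

The directions $t_i$ are distinct points of the circle $\mathbb R/\pi\mathbb Z$. At half-wavelength spacing, an arrival angle $\theta$ corresponds to $\frac\pi2\sin\theta$.

When the amplitudes $x_i$ are correlated, the minimum variance adaptive beamformer uses one source to cancel another. Wipf and Nagarajan (2007) proposed replacing its sample covariance by the RVM model covariance. Their analysis has two parts. At high SNR, the global minimum of the RVM cost is the covariance that uncorrelated sources of the same powers would have produced. If the sources really are uncorrelated, there are no other minima. Their simulation lies far outside the second guarantee: it uses a uniform array with correlations above 99%, and it succeeds.

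This suggests studying the failures themselves. *What does the fitted covariance look like when correlation defeats the RVM?* We show that it has a rigid form, and that this form is very hard to reconcile with positive definiteness.

Section 2 sets up the model. Section 3 derives the form of the spurious solutions and states how much correlation they require. Section 4 discusses related work and limitations. The longer proofs are in the appendices.

## 2. Covariance Estimation on a Uniform Array

Let $S_x$ be the source covariance. Following Wipf and Nagarajan, we take the noise to be uncorrelated with the sources. The data covariance and its ideal noise-free replacement are

$$S_y=\sum_{i,l}(S_x)_{il}\,\phi(t_i)\phi(t_l)^H+S_\epsilon,\qquad S_{y^*}\triangleq\sum_i (S_x)_{ii}\,\phi(t_i)\phi(t_i)^H. \tag{2}$$

We allow every direction into the dictionary, as in Pote and Rao (2023). The hyperparameters then form a nonnegative measure $\gamma$, and the RVM minimizes

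$$\mathcal L=\log|\Sigma|+\operatorname{tr}(S_y\Sigma^{-1}),\qquad \Sigma=\lambda I+\int\phi\phi^H\,d\gamma. \tag{3}$$

The integral ranges over all positive semidefinite Toeplitz matrices. The beamformer built from $\Sigma$ has gain factor $\nu(x)=1/(\phi(x)^H\Sigma^{-1}\phi(x))$. We call $\Sigma$ *stationary* if

$$D(x)\triangleq\phi(x)^H\big(\Sigma^{-1}-\Sigma^{-1}S_y\Sigma^{-1}\big)\phi(x)\ge0 \tag{4}$$

for all $x$, with equality on the support of $\gamma$. Every local minimum is stationary.

In the noiseless problem, $\lambda=0$ and $S_\epsilon=0$. Positive definite Toeplitz matrices are then interior points of the model, and stationarity means $D\equiv0$. We call such a stationary matrix a **spurious solution**, since the desired answer $S_{y^*}$ is singular. Theorem 2 will show that these are the only obstructions at high SNR.

A **trap** is a compact set of positive definite Toeplitz matrices on which the minimum of the noiseless cost is strictly below its minimum on the boundary. Its minimizers are spurious solutions and local minima. A trap survives sufficiently small noise, small $\lambda$, and restriction to a sufficiently fine grid. Indeed, the cost changes uniformly little, and the set stays inside the model.

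## 3. Analysis

### 3.1. Preliminaries

Let $\mathcal T_d$ denote the real homogeneous polynomials of degree $d$ in $(\cos x,\sin x)$. A filter $\mathbf w$ with $w_{m+1-j}=\bar w_j$ has a real beam pattern $f=\mathbf w^H\phi$, and these patterns fill $\mathcal T_{m-1}$. In an orthonormal basis of such filters, $\phi$ and $\Sigma$ are real, so the cost sees only the real part of $S_y$.

We therefore represent $\Sigma$ by the linear functional $L$ on $\mathcal T_{2m-2}$ with $L(f^2)=\mathbf w^H\Sigma\mathbf w$. We represent the data by the symmetric form

$$S(f,g)=\sum_{i,l}R_{il}f(t_i)g(t_l)+N(f,g),\qquad R\triangleq\operatorname{Re}S_x, \tag{5}$$

where $N$ comes from $S_\epsilon$. Write $S(f)=S(f,f)$. When $R\succ0$, let $\kappa$ be its condition number, which is at most that of $S_x$.

The function $K(x,y)=K_x(y)=\phi(x)^H\Sigma^{-1}\phi(y)$ is the reproducing kernel of $L$, meaning $L(K_xf)=f(x)$. Also $D(x)=K(x,x)-S(K_x)$. Define

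$$r_i(x)\triangleq\sum_lR_{il}K(x,t_l),\qquad s_i\triangleq r_i(t_i),\qquad \sigma(x)\triangleq\sum_is_i\cot(x-t_i).$$

We use two classical facts (Grenander & Szegő, 1958; Jones et al., 1989; Simon, 2005). First, a singular positive semidefinite Toeplitz matrix has a unique representing measure. Second, a positive definite one satisfies the Christoffel–Darboux formula

$$K(x,y)=\psi(x)\psi(y)\frac{\sin(\vartheta(x)-\vartheta(y))}{\sin(x-y)}, \tag{6}$$

where $\psi>0$, $\vartheta'\ge1$ and $\vartheta(x+\pi)=\vartheta(x)+m\pi$. Here $e^{2\mathrm i\vartheta}$ is the Blaschke product $z\varphi_{m-1}/\varphi^*_{m-1}$ at $z=e^{2\mathrm ix}$, formed from the orthonormal polynomial of degree $m-1$.

The $m$ solutions $z_j$ of $\vartheta\equiv\vartheta_0\pmod\pi$ form a *node set*. By (6),

$$\Sigma=\sum_j\gamma_j\phi(z_j)\phi(z_j)^H,\qquad \gamma_j=1/K(z_j,z_j).$$

Every point belongs to exactly one node set, and different node sets interlace.

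Put $q_j(x)=\prod_{l\ne j}\sin(x-z_l)$ and $\Delta=\prod_{j<l}|\sin(z_j-z_l)|$. Up to a constant,

$$\mathcal L=2\log\Delta+\sum_j\Big[\log\gamma_j+\frac{S(q_j)}{\gamma_jq_j(z_j)^2}\Big].$$

Minimizing over the weights leaves

$$F(z)=\sum_j\log S(q_j)-2\log\Delta. \tag{7}$$

If $D\equiv0$, the cost is stationary in both weights and nodes. Every node set then satisfies

$$\gamma_j=\frac{S(q_j)}{q_j(z_j)^2},\qquad K(x,y)=\sum_j\frac{q_j(x)q_j(y)}{S(q_j)}. \tag{8}$$

At each node that is not a source, differentiating (7) gives

$$\sum_{l\ne j}\cot(z_j-z_l)=\sum_i(s_i-b_{ij})\cot(z_j-t_i)+\sum_{l\ne j}\frac{N(q_l,\partial q_l/\partial z_j)}{S(q_l)}, \tag{9}$$

where $b_{ij}\triangleq q_j(t_i)\sum_lR_{il}q_j(t_l)/S(q_j)$. Note that $s_i=\sum_jb_{ij}$ and $|b_{ij}|\le\sqrt\kappa$. If $z_1=t_i$, then $b_{ij}=0$ for $j\ne1$.

### 3.2. Properties of Spurious Covariance Estimates

Our first result places no restriction on the correlations.

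**Theorem 1.** Every spurious solution satisfies $\sum_is_i=m$ and

$$L(2\sigma v-v')=\sum_iR_{ii}\,v'(t_i) \tag{10}$$

for all $v\in\mathcal T_{2m}$ that vanish at the sources. If no $2s_i$ is a positive integer, then

$$\Sigma=\sum_i\frac{R_{ii}}{2s_i-1}\,\phi(t_i)\phi(t_i)^H+\sum_{j=1}^kc_j\int_{I_j}\frac{\phi(x)\phi(x)^H}{\prod_i|\sin(x-t_i)|^{2s_i}}\,dx. \tag{11}$$

Here the $I_j$ are the arcs between consecutive sources, the $c_j$ are real, and divergent integrals are Hadamard finite parts.

**Proof:** The symmetric kernel $E(x,y)=K(x,y)-S(K_x,K_y)$ vanishes on the diagonal. Hence $E=\sin(x-y)Z$, where $Z$ is antisymmetric and lies in $\mathcal T_{m-2}$ in each variable. For $g\in\mathcal T_m$, set $\mathcal Zg(x)=L(Z(x,\cdot)g)$. Then $L(h\,\mathcal Zg)=-L(g\,\mathcal Zh)$. We claim that

$$\mathcal Zg=\sigma g-g'-\sum_i\frac{g(t_i)\,r_i}{\sin(x-t_i)}. \tag{12}$$

Fix $x$ away from the sources. If $g(x)=0$, write $g(y)=\sin(y-x)f(y)$. Then

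$$\mathcal Zg(x)=-L(E(x,\cdot)f)=-g'(x)+S(K_x,f),$$

which agrees with (12). By linearity, (12) holds for every $g$ with some function $\tilde\sigma$ in place of $\sigma$.

Now take $g=e^{\pm\mathrm imx}$. This shows that $\tilde\sigma$ is meromorphic and $\pi$-periodic, with at most simple poles, located at the $t_i$ and having residues $s_i$. It also shows that $\tilde\sigma\to\pm\mathrm im$ as $\operatorname{Im}x\to\mp\infty$. Liouville's theorem gives $\tilde\sigma=\sigma$ and $\sum s_i=m$. In particular, the highest frequencies in $2\sigma v-v'$ cancel, so (10) is well defined.

If $g$ and $h$ vanish at the sources, antisymmetry and (12) give (10) for $v=gh$. These products span the $v$ with double zeros at all sources.

For the remaining $k$ dimensions, choose $f\in\mathcal T_{m-1}$ with $f(t_l)=\delta_{il}$. Put $g=f\sin(x-t_i)$, $h=f\cos(x-t_i)$ and $v=gh$. Applying $L$ in both variables to $E(x,y)f(x)f(y)$ yields

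$$L(f^2)-R_{ii}=-2L(h\,\mathcal Zg).$$

Since $2hg'-f^2=v'$, this is (10).

For (11), observe that its point masses alone satisfy (10). Let $\varpi=\prod_i|\sin(x-t_i)|^{-2s_i}$. By duality, it suffices to show that any $p\in\mathcal T_{2m-2}$ with $\int_{I_j}p\varpi=0$ for all $j$ equals $2\sigma v-v'$ for an admissible $v$.

On the two arcs adjoining $t_i$, put $v=-\varpi^{-1}\int_{t_i}^xp\varpi$, again as a finite part. Termwise integration shows that $v$ is analytic at $t_i$ and vanishes there. The hypothesis on $p$ makes the definitions agree on each arc. The equation $2\sigma v-v'=p$ continues $v$ to an entire $\pi$-periodic function of size $O(e^{2m|\operatorname{Im}x|})$. Thus $v\in\mathcal T_{2m}$. ■

The desired covariance $S_{y^*}$ is (11) with all $s_i=1$ and all $c_j=0$. In a spurious solution the exponents must instead sum to $m$. For two sources this is already impossible.

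**Corollary 1.** If $k\le2$ and $m\ge4$, there is no spurious solution, whatever the directions, powers and correlation.

**Proof:** Adding a silent source if necessary, take $k=2$. Apply (10) to $v=\sin^a(x-t_1)\sin^{2m-a}(x-t_2)$ with $a=3$ and $a=5$. This gives

$$(2s_1-a)\sin(t_1-t_2)\,L\big(\sin^{a-1}(x-t_1)\sin^{2m-a-1}(x-t_2)\big)=0.$$

The argument of $L$ is a nonzero square. So $2s_1$ equals both 3 and 5, a contradiction. ■

The next result connects the noiseless problem to the RVM with $\lambda>0$. It excludes divergent estimates, and estimates that find the right directions with the wrong powers.

**Theorem 2.** Fix the array and the sources, with $R\succ0$. Let $\lambda\to0$ with $0\preceq S_\epsilon\preceq C\lambda I$. Then the stationary points of (3) remain bounded, and each of their limit points is either $S_{y^*}$ or a spurious solution.

See Appendix A for the proof. For two sources of positive power, $R\succ0$ excludes only the complex correlation coefficients $\pm1$. Corollary 1 and Theorem 2 therefore apply even to a perfectly coherent pair, unless it is exactly in phase or in antiphase at the array center.

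### 3.3. The Correlation Needed for Failure

With more sources, the RVM still tolerates an exponentially ill-conditioned source covariance.

**Theorem 3.** Fix $t_1,\dots,t_k$. There are $c>0$ and $m_0$, depending only on these directions, such that no spurious solution exists when $m\ge m_0$, $R\succ0$ and $\kappa\le e^{cm}$.

See Appendix B for the proof. Some bound on $\kappa$ is necessary. A correlated pair is harmless by Corollary 1, but adding a single *uncorrelated* source can create a trap.

**Theorem 4.** Let $m\ge4$ and $k=3$. Fix any directions and positive powers with

$$R_{11}\sin^{2m-2}(t_1-t_3)>R_{22}\sin^{2m-2}(t_2-t_3).$$

Let the third source be uncorrelated with the others, and put $\rho=R_{12}/\sqrt{R_{11}R_{22}}$.

(a) For one sign $\varsigma\in\{\pm1\}$, every $\rho\ne\varsigma$ sufficiently near $\varsigma$ produces a trap.

(b) The traps can be chosen so that, as $\rho\to\varsigma$, their minimizers converge to a matrix of rank $m-1$. Its atoms are $t_3$ and $m-2$ false sources. In a projective coordinate on the arc from $t_1$ to $t_3$, the false sources are the zeros of a Jacobi polynomial. The gain factors $\nu(t_1)$ and $\nu(t_2)$ tend to zero.

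Moreover, for any fixed $k\ge3$ directions there is a $C$ such that, for all large $m$, some $R\succ0$ with $\kappa\le e^{Cm}$ produces a trap.

See Appendix C for the proof. Since the pair can be relabeled, the hypothesis excludes only an equality. Any measure representing $\Sigma$ has mass at most $\nu(x)$ at $x$. So both gain factors considered by Wipf and Nagarajan, $\nu$ and $\gamma$, lose the pair at these minima.

Combining the results gives the tolerance of the array.

**Corollary 2.** Fix the directions, and let $\kappa_m$ be the infimum of $\kappa$ over all $R\succ0$ that admit a spurious solution. Then

$$\kappa_m=\infty\quad(k\le2,\ m\ge4),\qquad\qquad \kappa_m=e^{\Theta(m)}\quad(k\ge3).$$

Whenever $\kappa<\kappa_m$, all stationary points converge to $S_{y^*}$ in the limit of Theorem 2.

## 4. Discussion

The closest earlier guarantees require the data to lie in or near the model. Wipf and Rao (2007) and Wipf and Nagarajan (2007) exclude bad minima for orthogonal sources. Zwiernik et al. (2017) use convexity of the cost on $0\prec\Sigma\prec2S_y$.

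Busbib and Wiesel (2025) prove that the Toeplitz likelihood has a unique stationary point when $\|T^{-1/2}(S_y-T)T^{-1/2}\|_F<1/4$ for a positive definite Toeplitz $T$. Take $T$ to be the decorrelated covariance plus white noise. For two sources at high SNR, their condition then asks for a correlation below $1/(4\sqrt2)\approx0.18$. In that regime, Corollary 2 allows every correlation other than $\pm1$. With more sources, it allows the smallest eigenvalue of the correlation matrix to be exponentially small.

Pote and Rao (2020; 2023) explain the robustness of the RVM by viewing its optimum as a Kullback–Leibler projection, whereas our concern is with all the other stationary points. Sturmfels et al. (2020) compute critical points of Toeplitz and other linear covariance models numerically. Theorem 1 describes them analytically, in every dimension, for data generated by plane waves.

Several of our tools are classical. Equation (10) is an inhomogeneous Pearson equation, of the kind that defines semiclassical orthogonal polynomials (Shohat, 1939). Reading (9) as a balance of electrostatic forces goes back to Stieltjes (Szegő, 1975; Ismail, 2000). The limit in Appendix B is in the spirit of the critical measures of Martínez-Finkelshtein and Rakhmanov (2011). Examining the RVM cost on $m$ dictionary columns at a time follows Wipf and Rao (2004).

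The positive results concern the continuous dictionary and the high-SNR limit at fixed $m$. They do not say how large the SNR must be. Theorems 2 and 3 do not cover singular $R$. Finally, the constants in Theorem 3 come from a compactness argument, so it does not certify any particular small array, including the ten-sensor experiment that motivated it.

## Appendix A: Proof of Theorem 2

Take stationary points along a sequence $\lambda\to0$. We pass to subsequences freely.

**Reduction to $D\equiv0$.** By the Fejér–Riesz theorem, $D=|\mathbf v^H\phi|^2$ for some vector $\mathbf v$. Since $D$ vanishes on the support of $\gamma$, we have $\Sigma\mathbf v=\lambda\mathbf v$. Adding $\lambda^2\mathbf v\mathbf v^H$ to $S_\epsilon$ therefore makes $D\equiv0$.

For the modified data, integrating $D$ against a measure representing $\Sigma$ gives $\operatorname{tr}(\Sigma^{-1}S_y)=m$. Hence $\lambda\|\mathbf v\|^2\le m$, and the noise is still $O(\lambda)$.

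Equations (8) and (9) now apply. Because $S(q_l)=L(q_l^2)\ge c\lambda$, the last sum in (9) is bounded. So are the $s_i$ and $b_{ij}$. We use the node sets through the $k$ sources, and assume that their nodes and the $s_i$ converge.

**Nodes away from the sources.** Two nodes of one set cannot converge to the same point other than a source. Otherwise the left side of (9) would diverge at the rightmost node converging there. By (8), nodes whose limit is not a source have bounded weights.

**Nodes near $t_i$.** In the set with $z_1=t_i$, let $z_1,\dots,z_p$ be the nodes tending to $t_i$. Put $\ell_j=q_j/q_j(z_j)$, so that $\gamma_j=S(\ell_j)$. Let $f=\ell_1+\dots+\ell_p$.

Then $f(t_i)=1$ and $f$ is bounded. Indeed, $f$ is the product of $P=\prod_{l>p}\sin(x-z_l)$ with the interpolant of $1/P$ at $z_1,\dots,z_p$, and $1/P$ is uniformly analytic near $t_i$. If $p=1$, then $\gamma_1=S(f)$ is bounded.

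Suppose $p\ge2$, and write $y_j=z_j-t_i$. Multiplying (9) by $y_j$ gives

$$\frac p2+\frac12\sum_{\substack{2\le l\le p\\ l\ne j}}\frac{y_j+y_l}{y_j-y_l}=s_i+o(1),\qquad 2\le j\le p. \tag{13}$$

Summing over $j$ shows that $s_i\to p/2$, so each sum in (13) tends to zero. Let $y_2$ have the largest modulus. The terms for $j=2$ are nonnegative, so $y_l/y_2\to-1$ for all $l\ge3$. If $p\ge4$, the sum would diverge at whichever of $y_3,\dots,y_p$ has the largest modulus. Hence $p\le3$.

We claim that

$$\gamma_2+\dots+\gamma_p=(1+o(1))\,\frac{S(f-\ell_1)}{p-1}. \tag{14}$$

For $p=2$ this is exact. For $p=3$, we have $q_2(z_2)/q_3(z_3)\to1$. We also have $S(q_2-q_3)=o(S(q_2))$, because both polynomials vanish at $t_i$, their ratio tends to 1 at the other sources, and $N(q_2-q_3)=o(\lambda)$. The parallelogram law gives (14).

Finally, $s_i\gamma_1=\sum_lR_{il}\ell_1(t_l)$ has modulus at most $\sqrt{R_{ii}\gamma_1}$. So $\gamma_1$ is bounded. By (14), so is the total weight $d_i=\gamma_1+\dots+\gamma_p$.

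**Boundedness.** Suppose $\operatorname{tr}\Sigma\to\infty$. Any limit of $\Sigma/\operatorname{tr}\Sigma$ is singular, since $\operatorname{tr}(\Sigma^{-1}S_y)=m$. Its unique representing measure is the limit of each of the normalized node measures. The preceding bounds show that it has no mass at any source and none elsewhere, a contradiction.

**Identification of the limit.** A nonsingular limit of $\Sigma$ is a spurious solution by continuity. Suppose the limit is singular. By (8), $\min_jS(q_j)\to0$ in each node set, so every source is a limit of nodes in each set. It follows that the weights of nodes with other limits tend to zero, and that $f(t_l)\to\delta_{il}$.

If $p=1$, we obtain $d_i\to R_{ii}$ and $s_i\to1$. If $p\ge2$, then

$$S(f-\ell_1)=R_{ii}-(2s_i-1)\gamma_1+o(1),$$

and (14) gives $d_i\to R_{ii}/(p-1)$. In either case, $s_i^\infty=\lim s_i$ is at least 1, and the limit has mass $R_{ii}/(2s_i^\infty-1)$ at $t_i$.

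Choose fixed $f_i\in\mathcal T_{m-1}$ with $f_i(t_l)=\delta_{il}$, and let $G=(L(f_if_l))$. Projecting the kernels $K_{t_i}$ onto their span gives $(K(t_i,t_l))\succeq G^{-1}$. Taking the trace against $R$ and passing to the limit,

$$\sum_is_i^\infty\ge\sum_i(2s_i^\infty-1).$$

Thus every $s_i^\infty$ equals 1, and the limit is $S_{y^*}$. ■

## Appendix B: Proof of Theorem 3

Suppose there are spurious solutions along a sequence $m\to\infty$ with $\kappa=e^{o(m)}$. Scale so that $\|R\|=1$. We find a limiting force field, locate a zero of it beside each attracting source, and show that it cannot have so many such zeros.

**Step 1: limits.** Let $M=\sum|s_i|\ge m$ and $\Omega=\sum_j1/S(q_j)$. Comparing highest frequencies in (8) gives $\Omega=4^{m-1}(\Sigma^{-1})_{11}$, so $\Omega$ does not depend on the node set. Along a subsequence,

$$\frac{s_i}M\to\bar s_i,\qquad \frac mM\to\varepsilon,\qquad \frac1m\sum_j\delta_{z_j}\to\mu,\qquad -\frac{\log\Omega}{2m}\to u\in[-\infty,\infty].$$

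By interlacing, $\mu$ is the same for all choices of node sets. Define

$$U(x)=\int\log|\sin(x-y)|\,d\mu(y),\qquad \tau=\varepsilon\mu-\sum_i\bar s_i\delta_{t_i},\qquad \omega(x)=\int\cot(x-y)\,d\tau(y).$$

The signed measure $\tau$ has total mass zero. With $Q=\prod_j\sin(x-z_j)$, equation (8) and the identity $\sum s_i=m$ give

$$\Omega Q(x)^2\le K(x,x)\le\Omega\max_jq_j(x)^2,\qquad K(t_i,t_i)\le m\kappa,\qquad L(r_i^2)\le m. \tag{15}$$

Call a source *attracting* if $\bar s_i>0$. At least one source is attracting. Call a source *inert* if $U(t_i)<u$, and *active* otherwise.

For an inert source, (15) and upper semicontinuity of $\log|\sin|$ show that $K(t_i,t_i)$ is exponentially small. So is $|s_i|\le\sqrt{mK(t_i,t_i)}$. In particular, every source with $\bar s_i\ne0$ is active.

We have $K(x,x)=S(K_x)\le\sum_lK(x,t_l)^2$. For an inert $t_i$, the $i$th term is at most $K(t_i,t_i)K(x,x)$ and can be absorbed on the left. In a fixed neighborhood of $t_i$, formula (6) then gives

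$$\vartheta'(x)\le C\sum_l\psi(t_l)^2\le C\sum_lK(t_l,t_l)=O(m\kappa).$$

Hence some level $\vartheta_0$ gives a node set at distance at least $c/(m\kappa)$ from every inert source. Call such a set *good*.

**Step 2: a local balance law.** Take a set $J$ of at least $k+1$ nodes, a set $\mathcal A$ of sources, and a point $x_0$. Put $d=|J|-|\mathcal A|-1$ and

$$f=\sin^d(x-x_0)\prod_{i\in\mathcal A}\sin(x-t_i)\prod_{l\notin J}\sin(x-z_l),\qquad W=\frac{f'}f-\sum_{i\in\mathcal A}s_i\cot(x-t_i).$$

Then $f\in\mathcal T_{m-1}$, and the numbers $\pi_j=\gamma_jf(z_j)^2/L(f^2)$ form a probability vector on $J$. Terms with $\pi_j=0$ are omitted below.

Apply the antisymmetry of $\mathcal Z$ to $u_1f$ and $u_2f$, with $u_1,u_2\in\mathcal T_1$, and evaluate $L$ on the nodes. If $\mathcal A$ contains all the sources, (12) gives

$$\sum_{j\in J}\pi_j\,(2vW+v')(z_j)=0\qquad\text{for all }v\in\mathcal T_2. \tag{16}$$

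If $\mathcal A$ is the set of active sources and the node set is good, (16) holds up to $o(1)$ for bounded $v$. To see this, use $f(t_i)^2\le K(t_i,t_i)L(f^2)$, (15) and Cauchy–Schwarz. The terms of (12) belonging to an inert source then contribute

$$O\big(m\kappa\sqrt{mK(t_i,t_i)}\big)=o(1).$$

**Step 3: an attracting source $t=t_i$ lies outside $\operatorname{supp}\mu$, and $U(t)\le u$.** We first show that, for some $\eta>0$ and all large $m$, every node set has at most $k$ nodes within $\eta$ of $t$.

Otherwise, let $J$ consist of all those nodes. Apply (16) with all sources, $x_0=t+\pi/2$, and $v=\sin y\cos y$, where $y=x-t$. The factor at $x_0$ contributes nonpositively to $vW$. Each node at distance between $\eta$ and $\sqrt\eta$ from $t$ contributes at most 1. Thus, on $J$,

$$2vW+v'\le-2s_i\cos^2\eta+3+2\,\#\{l:\eta<|z_l-t|\le\sqrt\eta\}+O(M\sqrt\eta).$$

The $\mu$-measure of $\{\eta\le|x-t|\le\sqrt\eta\}$ tends to zero with $\eta$. So this bound is negative for small $\eta$ and large $m$, contradicting (16).

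Now use the node set with $z_1=t$, and let $t+y$ be the nearest other node. If $|y|\le\eta/2$, multiplying (9) at this node by $y$ gives

$$s_i/2\le k+O(m\sqrt\kappa\,|y|).$$

Hence $|y|\ge c/\sqrt\kappa=e^{-o(m)}$. Since at most $k$ nodes lie within $\eta$ of $t$, we conclude that $m^{-1}\log|q_1(t)|\to U(t)$.

Furthermore, $s_i-1=-\sum_{l\ne i}b_{l1}$, and $|b_{l1}|\le\sqrt\kappa\,|q_1(t_l)/q_1(t)|$. As $s_i\ge2$ eventually, some $l\ne i$ satisfies $|q_1(t)|\le C\sqrt\kappa\,|Q(t_l)|$. By (15), $q_1(t)^2\le Cm\kappa^2/\Omega$. Therefore $U(t)\le u$.

**Step 4: a zero beside each attracting source.** Let $(a,a')$ be the gap of $\operatorname{supp}\mu$ containing $t$. The potential $U$ is strictly concave on $[a,a']$, with the value $-\infty$ allowed at the ends. By Step 3, $t$ cannot lie between two active sources in this interval. Suppose $[a,t)$ contains no active source. The other case is symmetric.

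In a good node set, let $J$ be the $k+1$ nodes immediately to the left of $t$. Their limits lie in $[a,t]$. We claim that

$$\text{one of these limits }z\text{ satisfies }z<t\text{ and }\omega(z+)\le0. \tag{17}$$

Form $W$ from the active sources, with $x_0=t$, and let $z_j\to z$ for a node in $J$.

- If $z=t$, Step 3 gives $W(z_j)\ge(s_i-2k-1)\cot(t-z_j)-O(M)$. So $W(z_j)/M\to\infty$.
- If $z<t$, no node outside $J$ lies in $[z_j,t)$. Hence $\sum_{l\notin J}\cot(z_j-z_l)\ge\sum_{l\notin J}\cot(x-z_l)$ for any fixed $x\in(z,t)$ and large $m$. Letting $m\to\infty$ and then $x\downarrow z$ gives $\liminf W(z_j)/M\ge\omega(z+)$.

If (17) failed, $W$ would tend to $+\infty$ throughout $J$. This contradicts Step 2 with $v=1$.

Since $\omega(t-)=+\infty$, there is a maximal interval $(x_t,t)\subset(a,t)$ on which $\omega>0$. By (17),

$$\omega(x_t)=0,\qquad \omega'(x_t)=-\int\csc^2(x_t-y)\,d\tau(y)\ge0. \tag{18}$$

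When $x_t=a$, these are limits from the right. Monotone convergence and the positivity of $\omega$ then show that the integrals defining them converge absolutely.

**Step 5: shared zeros.** A point can be assigned to at most two attracting sources, one on each side. Suppose $t'<x_{t'}=x_t=a<t$. Then $(t',t)$ contains no active source, and $a$ is its only point of $\operatorname{supp}\mu$. So $\mu$ has an atom at $a$, and (18) forces $\varepsilon=0$. The function $\omega$ is therefore analytic at $a$, negative on $(t',a)$ and positive on $(a,t)$.

Suppose $\omega'(a)>0$. By (17) and its mirror image, all but at most $2k$ nodes in $(t',t)$ tend uniformly to $a$. Let $J$ consist of all nodes tending to $a$, so that the others stay away from it. Form $W$ from the active sources, with $x_0=t$.

Since $m=o(M)$, we have $W/M\to\omega$ in $C^1$ near $a$. Thus $W$ increases through a zero $a_m\to a$. For $v=\sin(x-a_m)\cos(x-a_m)$, we get $2vW+v'\ge1-o(1)$ on $J$, contradicting Step 2.

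Because $\omega$ changes sign at a shared zero, it follows that

$$\omega(a)=\omega'(a)=\omega''(a)=0,\qquad\omega'''(a)\ge0. \tag{19}$$

**Step 6: contradiction.** Let

$$h(y)=\prod_{t\text{ attracting}}\frac{\sin(y-t)}{\sin(y-x_t)}.$$

By partial fractions, $h^2$ is a constant plus a combination of the derivatives $\cot^{(r)}(x_t-y)$. Here $r\le1$ at an unshared zero and $r\le3$ at a shared one. At each pole, the coefficient of the highest derivative is negative. Since $\tau$ has total mass zero, (18) and (19) give $\int h^2d\tau\le0$.

But $h$ vanishes exactly at the attracting sources. These carry all of the negative part of $\tau$ and, by Step 3, none of its nonzero positive part. Hence $\int h^2d\tau>0$. ■

## Appendix C: Proof of Theorem 4

**Coordinates.** Put $X=\sin(x-t_1)/\sin(t_3-t_1)$ and $Y=\sin(x-t_2)/\sin(t_3-t_2)$. The coordinate $y=X/Y$ sends $t_1,t_2,t_3$ to $0,\infty,1$.

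Write a beam pattern as $Y^{m-1}p(y)$, and let $p(\infty)$ denote the coefficient of $y^{m-1}$. After an overall scaling,

$$S(p)=a^2p(0)^2\pm2\rho a\,p(0)p(\infty)+p(\infty)^2+c^2p(1)^2,$$

where the sign depends only on $m$ and the directions, and

$$a^2=\frac{R_{11}\sin^{2m-2}(t_1-t_3)}{R_{22}\sin^{2m-2}(t_2-t_3)}>1,\qquad c^2=\frac{R_{33}\sin^{2m-2}(t_1-t_3)}{R_{22}\sin^{2m-2}(t_1-t_2)}.$$

We take $a,c>0$. The node set through $t_2$ and its weights are coordinates on the positive definite Toeplitz matrices. Call the other nodes $y_0,\dots,y_d$, where $d=m-2$. Put $p=\prod_j(y-y_j)$ and $p_j=p/(y-y_j)$.

Formula (7) is unchanged when a linear factor is rescaled in both the $q_j$ and $\Delta$. Up to a constant, it therefore becomes

$$F=F_0+\log S(p),\qquad F_0=\sum_j\log S(p_j)-2\sum_{j<l}\log|y_j-y_l|.$$

For positive nodes and the appropriate sign of $\rho$,

$$S(p)=\Big(a\prod_jy_j-|\rho|\Big)^2+c^2p(1)^2+1-\rho^2. \tag{20}$$

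**The limiting minimum.** The two squares in (20) vanish on the set

$$\mathcal M=\Big\{y_0=1,\quad 0<y_1<\dots<y_d<1,\quad \prod_{j\ge1}y_j=A\Big\},\qquad A=|\rho|/a<1.$$

Write $B=\prod_{j\ge1}(1-y_j)$. On $\mathcal M$, up to a constant,

$$F_0=\log(\rho^2B^{-2}+c^2)-2\sum_{1\le j<l}\log|y_j-y_l|.$$

In the variables $u_j=\log y_j$, the set $\mathcal M$ is bounded and convex. The second term is convex. The first has Hessian at least $2A\rho^2/(\rho^2+c^2)$ times the identity. Also $F_0\to\infty$ at the boundary. So $F_0$ has a unique minimizer on $\mathcal M$.

For a Lagrange multiplier $\alpha$, this minimizer satisfies

$$\sum_{l\ge1,\ l\ne j}\frac2{y_j-y_l}+\frac\alpha{y_j}+\frac\beta{y_j-1}=0,\qquad\beta=\frac{2\rho^2}{\rho^2+c^2B^2}. \tag{21}$$

Summing over $j$ shows that $\alpha>0$. These are Stieltjes' equations. Their solution is the zero set of the degree-$d$ orthogonal polynomial for the weight $y^{\alpha-1}(1-y)^{\beta-1}$ on $(0,1)$ (Szegő, 1975, Section 6.7).

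**The trap.** Use the coordinates $\xi=(u_1,\dots,u_{d-1})$ and $\zeta=(\sum_{j\ge0}u_j-\log A,\ u_0)$. The minimizer just found is $(\xi^*,0)$. There is a $\Lambda\ge1$, uniform over $\frac12\le|\rho|\le1$, such that the nodes are distinct and

$$|\nabla F_0|\le\Lambda,\qquad F_0(\xi,0)\ge F_0(\xi^*,0)+\frac{|\xi-\xi^*|^2}\Lambda,\qquad S(p)\ge1-\rho^2+\frac{|\zeta|^2}\Lambda \tag{22}$$

whenever $|\xi-\xi^*|\le1/\Lambda$ and $|\zeta|\le1/\Lambda$.

Take $\eta\le1/\Lambda$ and suppose $0<1-\rho^2\le\eta^4/(30\Lambda^5)$. Consider the box $|\xi-\xi^*|\le\eta$, $|\zeta|\le\eta^2/(2\Lambda^2)$. By (22), $F$ exceeds its central value by at least $\eta^2/(2\Lambda)$ on the first face, and by at least 1 on the second. Letting each weight range within a factor of two of its optimal value gives a trap. This proves (a).

Let $\eta\to0$ sufficiently slowly as $|\rho|\to1$. The minimizing nodes converge to $\infty$, $1$ and the solution of (21) at $|\rho|=1$. The weight at $t_2$ is proportional to $S(p)$ and tends to zero, while the others have positive limits. The pattern of $p$ stays bounded away from zero at $t_1$ and $t_2$. By (8), $K(t_1,t_1)$ and $K(t_2,t_2)$ diverge. This proves (b).

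**The exponential bound.** For fixed directions, choose power ratios of size $e^{O(m)}$ such that $a=e^m$ and $c=1$. Then $\frac25\le\beta<2$. The polynomial determined by (21) is proportional to ${}_2F_1(-d,d+\alpha+\beta-1;\alpha;y)$. Its coefficients, and symmetry under $y\mapsto1-y$, give

$$A=\frac{(\alpha)_d}{(d+\alpha+\beta-1)_d},\qquad B=\frac{(\beta)_d}{(d+\alpha+\beta-1)_d},$$

where $(\cdot)_d$ is the rising factorial.

Since $e^{-m}\ge A\ge(\alpha/(\alpha+d+1))^d$, we have $\alpha=O(m)$. Therefore $B\ge e^{-O(m)}$. For $j\ge1$, we have $y_j\ge A$ and $1-y_j\ge B$. Summing (21) over the nodes to the right of a gap shows that every gap is at least $B/m$. In addition, $S(p_j)\ge a^2p_j(0)^2\ge\rho^2$ at the minimizer.

These bounds persist, up to constant factors, on a neighborhood of radius $e^{-O(m)}$. So (22) holds with $\Lambda=e^{O(m)}$. Taking $\eta=1/\Lambda$ and $1-\rho^2=\Lambda^{-9}/30$ gives a trap of depth at least $e^{-O(m)}$, with $\kappa=e^{O(m)}$.

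If $k>3$, make the remaining sources uncorrelated, with relative power $e^{-C'm}$. On the box, they change each of $S(p)$ and $S(p_j)$ by a factor of at most $1+e^{O(m)-C'm}$. For large $C'$ the trap persists, and $\kappa$ is still $e^{O(m)}$. ■
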